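# A Lower Bound for Exact Inference with Mixtures of Riffle Independent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A hierarchical riffle independent model can be conditioned on a partial ranking by multiplying its parameter tables. Huang, Kapoor, and Guestrin proved that no other subset observation admits such an update for every hierarchy. Their theorem requires the posterior to be a single model, however, and even one noisy observation produces a mixture. This leaves open whether mixtures make an entirely different family of observations tractable.

In this paper, we answer that question up to a quasi-polynomial. Suppose that a likelihood on rankings of $n$ items is, for every hierarchy, a sum of at most $r$ functions that factor along it. The summands may be negative and may depend on the hierarchy. We show that the likelihood is then a sum of $\exp(O(\log^6 n\,\log^3 2r))$ fixed terms, each a partial ranking whose blocks carry a constant weight, a parity, or an arbitrary weight on two items. This bounds from below the number of mixture components needed for any observation. We also construct examples showing that the bound becomes exponential if either subtraction or parity is disallowed.

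## 1. Exact Inference with Ranking Data: Beyond One Component

Distributions over rankings are too large to store explicitly, so inference with them depends on structure that survives conditioning. In a hierarchical riffle independent model (Huang & Guestrin, 2009, 2012), a ranking is assembled by independent interleavings along a tree. Huang, Kapoor, and Guestrin (2012), henceforth HKG, identified the subset observations that preserve this structure for every tree. They are exactly the partial rankings.

There is a natural way to try to get around this result. A mixture of a few riffle independent models is almost as convenient as a single one, and HKG themselves use two components to handle a noisy ballot. Mixtures give an algorithm three new freedoms. It can *split* the likelihood into many pieces, it can *adapt* the pieces to the hierarchy, and with negative weights it can make them *cancel*. The theorem of HKG says nothing about such pieces, since each needs to factor along only one hierarchy.

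We determine how much these freedoms can achieve. Our contributions are the following.

- We construct two likelihoods with small mixtures for every hierarchy. The first needs exponentially many partial rankings unless they may be subtracted. The second needs exponentially many even with subtraction, and is explained by parity.
- We prove that, up to a quasi-polynomial, subtraction and parity account for everything that mixtures can do (Theorem 7). The result holds for arbitrary real likelihoods, and its proof recovers the classification of HKG when there is one component.
- We show that $m$ noisy partial rankings can require $2^m$ components, and that one pairwise comparison requires $2^{\Omega(n)}$.

## 2. Riffled Independence and Mixtures

A *word* $w$ is a list of distinct items, and $\operatorname{set}(w)$ is the set of its items. A ranking of $\Omega$ is a word with set $\Omega$, and $S_\Omega$ is the collection of all rankings. The sign $\operatorname{sgn}$ of a ranking is taken relative to any fixed order of the items.

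A *hierarchy* $H$ is a rooted binary tree whose leaves are the items. The items below a node form a *cluster*. The *interleaving* $\tau_v(\sigma)$ at an internal node $v$ lists the items of its cluster in the order $\sigma$, recording only the child to which each belongs. Every choice of interleavings at the internal nodes corresponds to exactly one ranking.

**Definition 1** (Riffle rank). An *$H$-product* is a function $c\prod_v m_v(\tau_v(\sigma))$ with real factors. The *riffle rank* $r(f)$ of $f:S_\Omega\to\mathbb R$ is the least $r$ such that, for every $H$, the function $f$ is a sum of at most $r$ $H$-products.

The riffle independent models for $H$ are the distributions that are $H$-products. Allowing leaves with several items, as HKG do, would not change $r(f)$, since such leaves can be refined.

Multiplying or dividing by a positive $H$-product preserves $H$-products. A likelihood $f$ can therefore always be incorporated using $r(f)$ signed components. Conversely, for some hierarchy $H$, *every* positive prior that factors along $H$ has a posterior that needs $r(f)$ such components.

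For functions $u$ on $S_U$ and $g$ on $S_{\Omega\setminus U}$, define $(u\cdot g)(xz)=u(x)g(z)$ for $x\in S_U$. The value is zero on rankings that do not begin with a ranking of $U$.

**Definition 2** (Elementary functions). A function is *elementary* if it is a real multiple of $u_1\cdot u_2\cdots u_k$ for an ordered partition $\Omega_1|\dots|\Omega_k$ of $\Omega$. Here $u_i$ is either $1$ or $\operatorname{sgn}$ on $S_{\Omega_i}$, except that it is arbitrary when $|\Omega_i|\le2$. We write $s(f)$ for the least number of elementary functions with sum $f$.

**Example 3.** *Taking every $u_i=1$ gives the indicator of the partial ranking $\Omega_1|\dots|\Omega_k$. A noisy report that "Tea is ranked first" has a likelihood proportional to $1+\kappa\mathbf 1[\text{Tea is first}]$, so $s\le2$.*

**Proposition 4.** *An elementary function is an $H$-product for every $H$. Hence $r(f)\le s(f)$.*

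*Proof.* The indicator of a partial ranking is an $H$-product with $0/1$ factors (HKG, Theorem 19). On that partial ranking, the entries of $\tau_v$ coming from $\Omega_i$ occupy a known interval. The order within a two-item block is thus a function of the interleaving at the lowest common ancestor of its items. Now order the items as the leaves of $H$, from left to right. The number of inversions within $\Omega_i$ whose items have lowest common ancestor $v$ is a function of $\tau_v$, so the sign of each block also factors. □

## 3. Observations with Small Mixtures

We begin with two examples of what mixtures gain. Proofs are in the Appendix. The first is the observation that a voter's top half is *not* a given set.

**Proposition 5** (Subtraction). *Let $|\Omega|=n$ and $|T|=n/2$, and let $f$ indicate that the first $n/2$ items do not form $T$. For every $H$, $f$ is a sum of $n-1$ nonnegative $H$-products. Every expression of $f$ as a sum of nonnegative elementary functions has at least $(2^{n/2}-2)/(2n)$ terms.*

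Here $s(f)\le2$, so one might hope that subtraction is all that is missing. The second example shows otherwise, even though its mixtures have only positive weights.

**Proposition 6** (Parity). *For $n\ge3$ there is an $\varepsilon>0$ such that, for every $H$, the function $1+\varepsilon\operatorname{sgn}$ is a sum of $(n-1)^2$ positive $H$-products. If sign factors on blocks of three or more items are forbidden, it takes at least $\frac12\binom{n-3}{\lfloor (n-3)/2\rfloor}$ elementary functions to express it.*

## 4. A Lower Bound for Every Observation

Our main result says that, up to a quasi-polynomial, there is no third example.

**Theorem 7.** *There is an absolute constant $C$ such that every nonzero real function $f$ on rankings of $n\ge3$ items satisfies*

$$r(f)\ \le\ s(f)\ \le\ \exp\!\big(C\log^6 n\,\log^3 (2r(f))\big).$$

*Moreover, $r(f)=1$ implies $s(f)=1$.*

Read as a lower bound, the theorem says that some hierarchy forces

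$$\tfrac12\exp\!\big(\Omega\big((\log s(f))^{1/3}/\log^2 n\big)\big)$$

components. In particular, a family of likelihoods has signed mixtures of quasi-polynomial size for all hierarchies if and only if $s$ is quasi-polynomial. In that case one decomposition serves all hierarchies at once.

### 4.1 Frames and Marked Sets

Fix $n$. All item sets below have at most $n$ items.

To remember the order within two-item blocks, we allow a function $h$ to depend on some auxiliary bits, which we suppress in the notation. Products and elementary functions may then contain an arbitrary factor for each bit. When the item set is empty, $r(h)=s(h)$.

We write $h_w(z)=h(wz)$. For a permutation $\pi$ of the items, $(h\circ\pi)(\sigma)=h(\pi\sigma)$, where $\pi$ acts letter by letter. A word also denotes its own indicator, so that $h=\sum_{|w|=k}w\cdot h_w$.

We use the following facts freely. Both $r$ and $s$ are subadditive. We have $s(h_w)\le s(h)$, and $s(u\cdot h)\le s(h)$ for elementary $u$. Relabeling preserves $r$. Freezing some items at given positions does not increase $r$, as one sees from hierarchies whose root separates those items from the rest.

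**Definition 8** (Frames). A *frame* $\omega$ is a hierarchy on a possibly empty subset of $\Omega$, with some internal nodes designated as *row nodes*. Its number of items is $|\omega|$. Extend it to a hierarchy on $\Omega$ in which this subset is a cluster. Let $M_\omega(h)$ be the matrix of values of $h$ whose rows are indexed by the interleavings at the row nodes, and whose columns are indexed by the other interleavings and the bits. Its rank is $\rho_\omega(h)$.

The choice of extension affects only the names of the columns, and $\rho_\omega(h)\le r(h)$.

Let $\delta>0$ be a sufficiently small absolute constant and put $\lambda=\delta/(4n^2)$. Let $p=O(\log n)$ be the least integer with $(1+\delta)^p\ge(5n/\lambda)^7/\delta$. Our measure of progress is the potential

$$\Psi(h)=\sum_\omega\lambda^{|\omega|}\rho_\omega(h)^p .$$

A given item can be attached to a frame in at most $4n$ ways, so at most $(4n^2)^k$ frames have $k$ items. Using the empty frame for the lower bound, we get

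$$1\le\Psi(h)<\frac{r(h)^p}{1-\delta}\qquad\text{for }h\ne0. \tag{4.1}$$

A function $g$ is *light* for $h$ if $\Psi(g)\le(1-\delta)\Psi(h)$.

**Definition 9** (Marked sets and derivatives). A set $U$ is *marked* for $h$ if $h_{xabc}\ne h_{xbca}$ for some $x\in S_U$ and distinct $a,b,c\notin U$. A *derivative* of $h$ is a function $h_w$ or $h_w\pm h_{w'}$, where $w,w'$ are nonempty words on the same set.

A derivative $g$ has no more marked sets than $h$, and $r(g)\le2r(h)$. For every frame on the items of $g$, the columns of $M_\omega(g)$ are linear combinations of columns of $M_\omega(h)$. Hence $\rho_\omega(g)\le\rho_\omega(h)$ and $\Psi(g)\le\Psi(h)$.

### 4.2 Proof of the Lower Bound (Theorem 7)

Write $r=r(f)$, and let $D$ be the least integer with $(1-\delta)^{-D}\ge(2r)^p/(1-\delta)$. Then $D=O(\log n\log 2r)$ and $2^D\ge4r$.

The proof rests on two claims. The first says that $f$ is insensitive to rotating three consecutive items, except after a small family of prefix sets. The second says that such a function has a first block that can be removed at the cost of light error terms.

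**Proposition 10.** *The function $f$ has at most $\exp(O(D^2\log n))$ marked sets.*

**Proposition 11.** *For each $N\ge1$ there is a $K=\exp(O(\log(nN)\log^2n))$ with the following property. Let $h\neq0$ have a nonempty item set and at most $N$ marked sets. Let $s_*$ be the largest value of $s$ on its light derivatives. Then there is a function $h'$ on fewer items, with at most $N$ marked sets, such that*

$$r(h')\le r(h),\qquad \Psi(h')\le\Psi(h),\qquad s(h)\le s(h')+Ks_* .$$

We first deduce the theorem.

*Proof (of Theorem 7).* Let $N$ be the bound of Proposition 10. We show by induction on $d$ that if $h$ has at most $N$ marked sets and $\Psi(h)<(1-\delta)^{-d}$, then

$$s(h)\le(1+2nK)^d\,r(h).$$

For $d=0$, (4.1) forces $h=0$. For $d>0$, apply Proposition 11 repeatedly, until the function is zero or has no items. This takes at most $n$ steps, and the final function has $s\le r(h)$. Every light derivative encountered has potential below $(1-\delta)^{-(d-1)}$ and riffle rank at most $2r(h)$. Therefore

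$$s(h)\le r(h)+2nK(1+2nK)^{d-1}r(h)\le(1+2nK)^d r(h).$$

Taking $h=f$ and $d=D$ gives $\log s(f)=O(D^3\log^3n)$, as required. If $r=1$, then (4.1) allows $d=1$. All light derivatives then vanish, so $s(f)=1$. □

### 4.3 Three Lemmas on Rank

The potential is designed so that, in a typical frame, changing a few items cannot raise the rank by much. Two frames *agree off $Z$* if they coincide once the items of $Z$ are deleted, each leaf being deleted together with its parent. A frame $\omega$ is *saturated at $Z$* if $\rho_{\omega'}(h)\le(1+\delta)\rho_\omega(h)$ for every $\omega'$ that agrees with it off $Z$.

**Lemma 12.** *Let $h\ne0$, and draw $\omega$ with probability $\lambda^{|\omega|}\rho_\omega(h)^p/\Psi(h)$. Let $g$ be a function on rankings of $\Omega'\subseteq\Omega$ whose rank is at most that of $h$ in every frame within $\Omega'$.*

I. *If $g$ is not light, then with probability at least $1-2\delta$, the frame lies within $\Omega'$ and $\rho_\omega(g)\ge(1-\delta)\rho_\omega(h)$.*

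II. *If, with probability at least $1/3$, the frame lies within $\Omega'$ and $\rho_\omega(g)\le\frac23\rho_\omega(h)$, then $g$ is light.*

III. *For any set $Z$ of at most seven items, $\omega$ is saturated at $Z$ with probability at least $1-\delta$.*

*Proof.* See Appendix. □

The next lemma is a rank analogue of the swapping argument in Lemma 28 of HKG.

**Lemma 13** (Exchange). *Suppose that $\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}$ has rank at most $k$, while $A_{11}$ and $(A_{21}\ A_{22})$ have rank at least $k-e$. Then $A_{21}$ has rank at least $k-2e$.*

*Proof.* The columns of the left half span a subspace of codimension at most $e$ in the column space. Projecting onto the lower rows does not increase this codimension. □

Now consider six matrices $X_t$ of equal size, one for each ranking $t$ of $\{a,b,c\}$. Every frame on exactly these three items arranges them into a block matrix with $1\times6$, $2\times3$, $3\times2$ or $6\times1$ blocks. We call these the *arrangements*.

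**Lemma 14** (Three items). *Suppose that every arrangement has rank at most $k$. Suppose also that $X_{abc}$, $(X_{bac}\ X_{bca}\ X_{cba})$ and $(X_{acb}\ X_{cab}\ X_{cba})$ have rank at least $k-e$.*

I. *If $t,t'$ have the same sign, then $\operatorname{rank}(X_t-X_{t'})=O(e)$.*

II. *If they have opposite signs, then $\operatorname{rank}(X_t-X_{t'})+\operatorname{rank}(X_t+X_{t'})\le k+O(e)$.*

*Proof.* See Appendix. □

In both applications below we fix a saturated frame of rank $\rho>0$ and take $k=\lfloor(1+\delta)\rho\rfloor$. We call a matrix *full* if its rank is at least $k-O(\delta\rho)$, and write $X\approx X'$ if $\operatorname{rank}(X-X')=O(\delta\rho)$. Each argument has a bounded number of steps, with implied constants independent of $\delta$. We can therefore choose $\delta$ last.

### 4.4 Counting Marked Sets

**Lemma 15.** *Let $\gamma$ be a 3-cycle on a set $J$ of three items, and let $F\ne0$ satisfy*

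$$F+F\circ\gamma+F\circ\gamma^2=0. \tag{4.2}$$

*For distinct $c,d\notin J$, at least one of $F_0(z)=F(czd)$ and $F_1(z)=F(dzc)$ is light for $F$.*

*Proof.* Suppose that neither is light, and let $Z=J\cup\{c,d\}$. The matrices of $F_0$ and $F_1$ consist of columns of the corresponding matrices of $F$. Lemma 12 therefore gives a frame $\omega$ that avoids $c,d$, is saturated at $Z$, and satisfies

$$\rho_\omega(F_0),\ \rho_\omega(F_1)\ge(1-\delta)\rho,\qquad \rho=\rho_\omega(F)>0.$$

We may assume that $\omega$ contains $J$, because attaching a missing item under a new non-row root preserves these properties.

For a permutation $\pi$ of $Z$, let $A_\pi$ be the matrix of $z\mapsto F(\pi(czd))$ in the frame $\omega$. Let $\xi$ be the transposition of $c$ and $d$. Call $\pi$ *good* if $A_\pi$ and $A_{\pi\xi}$ are full. The identity is good.

Take a good $\pi$ and an item $a\in J$. Replace the leaf $a$ of $\omega$ by any frame on $\{a,c,d\}$. The resulting matrices of $F\circ\pi$ are the arrangements of six matrices $X_t$, where $t$ is the relative order of $a,c,d$. Each arrangement is also a matrix of $F$ for a frame agreeing with $\omega$ off $Z$. Its rank is therefore at most $k$.

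Consider the rankings whose first and last items both lie in $\{a,c,d\}$. These are the rankings in which every interleaving above the new cluster begins and ends on the cluster's side. This condition selects the same rows and columns from each $X_t$. Erasing those first and last symbols identifies the selected submatrix of $X_{\theta t_0}$ with $A_{\pi\theta}$, where $t_0=cad$ and $\theta$ is any permutation of $\{a,c,d\}$.

In particular, $X_{cad}$ and $X_{dac}$ are full, so Lemma 14 applies. Passing to submatrices gives $A_{\pi\theta}\approx A_\pi$ and $A_{\pi\theta\xi}\approx A_{\pi\xi}$ for each 3-cycle $\theta$ on $\{a,c,d\}$. Thus $\pi\theta$ is again good.

As $a$ ranges over $J$, these 3-cycles generate the alternating group on the five items of $Z$. After boundedly many steps we obtain $A_\gamma\approx A_{\gamma^2}\approx A_{\mathrm{id}}$. These three matrices sum to zero by (4.2), so $A_{\mathrm{id}}$ has rank $O(\delta\rho)$. For small $\delta$ this contradicts $\rho_\omega(F_0)\ge(1-\delta)\rho$. □

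We need two classical facts. A family of subsets of an $n$-set with more than $(n+1)^q$ members *shatters* some $q$-set, meaning that its intersections with that set include all of its subsets (Sauer, 1972). A permutation of length $m^2$ has a monotone subsequence of length $m$ (Erdős & Szekeres, 1935).

*Proof (of Proposition 10).* Fix a three-letter word $t=a_1a_2a_3$ with set $J$, and let $\gamma$ send $t$ to $a_2a_3a_1$. The function $g=f-f\circ\gamma$ satisfies (4.2) and $r(g)\le2r$. Let $\mathcal U$ be the family of sets $\operatorname{set}(x)$ with $g_{xt}\ne0$. Every marked set belongs to one of these at most $n^3$ families. Putting $m=8D$, it suffices to show that $\mathcal U$ shatters no set $W$ of size $2m^2$.

Suppose that it does. For each $L\subset W$ of size $m^2$, choose $\sigma_L$ with $g(\sigma_L)\ne0$ in which $t$ occurs consecutively and the items of $W$ before $t$ are exactly $L$. Say that $m$ pairs are *nested* in a ranking if they can be labeled $\{c_i,d_i\}$ so as to appear in the relative order

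$$c_1\cdots c_m\;t\;d_m\cdots d_1. \tag{4.3}$$

Choose $L$ uniformly, and match it to $W\setminus L$ by a uniformly random bijection. By the Erdős–Szekeres theorem and symmetry under reversal, the matching contains $m$ pairs nested in $\sigma_L$ with probability at least $1/2$. Given the matching, $L$ is uniform among the sets containing one item of each pair. We may thus fix a matching for which at least half of these sets $L$ succeed.

Take a frame in which the matched pairs are clusters and are the only row nodes. A row of the matrix of $g$ specifies which item of each pair comes first, so rows correspond to the sets $L$. A column specifies the positions occupied by each pair and by every other item.

Keep only the columns containing a successful $\sigma_L$. At least half of the rows remain nonzero, and at most $2r$ of these columns span the others. Some such column is therefore nonzero in at least a $1/(4r)$ fraction of the rows.

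Choose $m$ nested pairs in this column. By averaging, fix the orders of the other pairs without decreasing the fraction. Freeze all items outside $J$ and the chosen pairs. This yields a function $F$ on $2m+3$ items that satisfies (4.2) and $r(F)\le2r$. Among the $2^m$ rankings obtained from (4.3) by swaps within pairs, $F$ is nonzero on at least $2^m/(4r)\ge128^D$.

On the other hand, fix the pairs one at a time, starting with the outermost. This produces a binary tree of restrictions of $F$, all satisfying (4.2), along which $\Psi$ never increases. By Lemma 15 we can designate a light child at every nonzero internal node. By (4.1), a path to a nonzero leaf takes fewer than $D$ designated steps. The number of nonzero leaves is therefore at most

$$\sum_{i\le D}\binom mi\le(3m/D)^D=24^D,$$

a contradiction. □

### 4.5 Removing the First Block

Let $h$ and $s_*$ be as in Proposition 11. Call a word $w$ *heavy* if $h_w$ is not light. Prefixes of heavy words are heavy.

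Let $T$ be a nonempty set of minimum size that is comparable, under inclusion, with the set of every heavy word. Such a set exists because $\Omega$ qualifies. Every heavy word either lies within $T$ or begins with a ranking of $T$. We now show that $T$ behaves like a single block.

**Lemma 16.** *Suppose that $\operatorname{set}(xabc)\subseteq T$, and let $t,t'$ be rankings of $\{a,b,c\}$. Then $s(h_{xt}-\epsilon h_{xt'})\le2s_*$ for some $\epsilon=\pm1$. If $t,t'$ have the same sign, we may take $\epsilon=1$.*

*Proof.* This is immediate if none of the six words $xt$ is heavy. Otherwise, rename the three items so that $xabc$ is heavy.

By minimality of $T$, the set $\operatorname{set}(xa)$ is incomparable with the set of some heavy word $w$. Choose $i\in\operatorname{set}(xa)\setminus\operatorname{set}(w)$ and $j\in\operatorname{set}(w)\setminus\operatorname{set}(xa)$. Choose $w',i',j'$ in the same way for $\operatorname{set}(xab)$, and put $Z=\{a,b,c,i,j,i',j'\}$.

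By Lemma 12, with probability at least $1-7\delta$ the random frame $\omega$ avoids the items of $xabc$, $w$ and $w'$, is saturated at $Z$, and makes the matrices of $h_{xabc}$, $h_w$ and $h_{w'}$ full. Fix such a frame and put $\rho=\rho_\omega(h)$.

For a word $q$ within $Z$, let $[q]$ consist of the columns of $M_\omega(h)$ in which the items of $q$ appear in the order $q$. We have the following rule:

> If $\alpha$ precedes $\beta$ in $q$, and $[q]$ and $[\beta\alpha]$ are full, then $[q']$ is full, where $q'$ is $q$ with $\alpha$ and $\beta$ swapped.

To see this, attach the cluster $\{\alpha,\beta\}$ to $\omega$ as a row node, under a new non-row root. The new matrix is $[\alpha\beta]$ stacked on $[\beta\alpha]$, with columns matched by the swap. Saturation bounds its rank by $k$, and Lemma 13 applies.

The word $w$ shows that $[ji]$ is full. The word $xabc$ shows that $[iabj]$ is full, where a repeated letter is written once if $i=a$ or $j=b$. Swapping $i$ and $j$ gives a word in which $b$ precedes $i$, so $[bi]$ is full. If $i\ne a$, swapping $i$ and $b$ in $iab$ shows that $[bai]$ is full. In either case $[ba]$ is full. The same argument with $i',j'$ shows that $[cb]$ is full.

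Now attach a frame on $\{a,b,c\}$ under a new non-row root. Saturation shows that all arrangements of the six matrices $X_t=[t]$ have rank at most $k$, so Lemma 14 applies. Moreover, $M_\omega(h_{xt}\pm h_{xt'})$ is a submatrix of $X_t\pm X_{t'}$.

For equal signs, the difference thus has rank $O(\delta\rho)\le\frac23\rho$. For opposite signs, the sum or the difference has rank at most $\frac23\rho$, and one of these two choices works with probability at least $(1-7\delta)/2\ge1/3$. By Lemma 12(II), the corresponding derivative is light. □

It remains to assemble these local comparisons. Summing over all prefixes would give exponentially many terms, and the bound on marked sets lets us avoid this.

**Lemma 17.** *Let $g$ have at most $N$ marked sets, where $N\ge1$. Suppose that $s(g_w-g_{w'})\le B$ whenever $w,w'$ have the same set and sign, and that $s(g_\sigma)\le B$ for every full ranking $\sigma$. Then*

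$$s(g)\le \exp(O(\log(nN)\log^2n))\,B.$$

*Proof.* See Appendix. □

*Proof (of Proposition 11).* Suppose first that $|T|\le2$. In $h=\sum_{|w|=|T|}w\cdot h_w$, the words with $\operatorname{set}(w)\ne T$ are not heavy, so they contribute at most $n^2s_*$ elementary terms. Let $h'$ be $h_w$ for $w\in S_T$, with the choice of $w$ recorded by a new bit if $|T|=2$. A factor on this bit becomes a factor on the block $T$, so $s(h)\le s(h')+n^2s_*$.

Hierarchies whose root splits off $T$ show that $r(h')\le r(h)$. The matrices of $h'$ consist of columns of those of $h$, so $\Psi(h')\le\Psi(h)$. If $U$ is marked for $h'$, then $T\cup U$ is marked for $h$. This completes the first case.

Now let $|T|\ge3$. Two words with the same set and sign are connected by at most $n^2$ rotations of three consecutive letters. For such words within $T$, Lemma 16 gives

$$s(h_w-h_{w'})\le2n^2s_*. \tag{4.4}$$

Take $w_0,w_1\in S_T$ differing by a swap of their last two letters. By Lemma 16, $s(h_{w_1}-\epsilon h_{w_0})\le2s_*$ for some $\epsilon=\pm1$. Choose $u\in\{1,\pm\operatorname{sgn}\}$ on $S_T$ with $u(w_0)=1$ and $u(w_1)=\epsilon$. Set

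$$h'=h_{w_0},\qquad g=h-u\cdot h'.$$

By (4.4), $s(g_w)\le3n^2s_*$ for every $w\in S_T$, and hence for every extension of such a word. Any other word not contained in $T$ is not heavy and has $g_w=h_w$, so the same bound holds. For words within $T$ of the same set and sign, $g_w-g_{w'}=h_w-h_{w'}$. The hypotheses of Lemma 17 on $s$ therefore hold with $B=6n^2s_*$.

A set marked for $u\cdot h'$ is either marked for $h$ or is obtained from $T$ by deleting one or two items. Thus $g$ has at most $N+n^2$ marked sets. Lemma 17 gives $s(h)\le s(h')+Ks_*$, and the restriction $h'$ has the other required properties. □

### 4.6 Noisy Observations and Pairwise Comparisons

For particular observations, a single frame can give a much sharper bound. HKG (Section 5.4) noted that expanding a product of noisy likelihoods creates many components. In general, no reorganization of that mixture can reduce their number.

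**Proposition 18.**

I. *On $3m$ items there are $m$ two-block partial rankings $\mathcal O_i$ such that $\prod_i(1+\kappa\mathbf 1_{\mathcal O_i})$ has riffle rank exactly $2^m$ for every $\kappa>0$.*

II. *On $2m+2$ items, the observation "$a$ precedes $b$" has riffle rank at least $2^m$.*

*Proof.* See Appendix. □

## 5. Related Work

### 5.1 Inference with Ranking Models

The closest work is that of HKG. Their Theorems 19 and 21 classify the subset observations of riffle rank one, and their Theorem 41 treats nonnegative weights. We know of no earlier classification for any larger rank.

Lu and Boutilier (2011) proved hardness of conditioning Mallows models on arbitrary sets of comparisons. Kenig et al. (2018) and Ping, Stoyanovich, and Kimelfeld (2020) gave dynamic programs for restricted queries over repeated insertion models. Pérez (2026) represents insertion and riffle shuffle models as Bayesian networks on relative ranks. Our bounds concern exact mixtures and do not limit these other representations. For example, the probability of one comparison under a repeated insertion model can be computed in polynomial time, despite Proposition 18(II).

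### 5.2 Mixtures and Rank Arguments

Chen and Moitra (2019) constructed mixtures of $O(m^2)$ product distributions on $m$ bits that agree with the uniform distribution on all moments of order below $m$. The upper bound in Proposition 6 is this phenomenon applied to interleavings. We include a short derivation for completeness.

Recursions in which all but one branch make progress appear in decision tree learning (Ehrenfeucht & Haussler, 1989) and, with matrix rank as the measure, in communication complexity (Lovász & Saks, 1993). Our potential was suggested by the counts of shattered sets used by Alon, Hanneke, Holzman, and Moran (2021). The use of most frequent values in Lemma 17 follows the self-correction idea of Blum, Luby, and Rubinfeld (1993).

## 6. Future Directions

We have not optimized the exponents in Theorem 7, and we do not know whether $s(f)$ is polynomial in $n$ and $r(f)$. The theorem also gives no efficient procedure for finding the decomposition. Finally, the likelihood in Proposition 6 is very close to constant. It would be interesting to know whether parity remains necessary for nonnegative mixtures when a small error is permitted.

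## 7. Conclusion

Mixtures extend multiplicative conditioning beyond partial rankings, sometimes with exponential savings. We have shown that, up to a quasi-polynomial, every likelihood that they handle for all hierarchies is a short linear combination of partial rankings weighted by block parities and biases on pairs. The connection that HKG found for a single model thus persists for mixtures of quasi-polynomial size.

## Appendix A. Proofs

### A.1 Proofs of Propositions 5 and 6

*Proof (of Proposition 5).* Write the indicator of $T\,|\,\Omega\setminus T$ as $\prod_{i=1}^{n-1}m_i$, with one $0/1$ factor for each node. Then $f=\sum_i(1-m_i)\prod_{j<i}m_j$.

The support of a nonzero elementary function is a partial ranking. Call the unions of its initial blocks its *cuts*. In a nonnegative decomposition of $f$, each support has a cut incomparable with $T$, since otherwise it would contain a ranking beginning with $T$.

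Fix a bijection from $T$ to its complement, and write $X'$ for the image of $X\subseteq T$. For each nonempty proper $X$, choose a ranking listing $X$, then $X'$, then $T\setminus X$, then the rest. Some term covers this ranking. Its cut $V$ incomparable with $T$ is a prefix set of the ranking, so $V\cap T=X$ or $V\setminus T=X'$. Each cut therefore serves at most two sets $X$, and each term has at most $n$ cuts. □

*Proof (of Proposition 6).* Put $m=n-1$. By Proposition 4, $\operatorname{sgn}=x_1\cdots x_m$, where $x_i=\pm1$ depends only on the $i$th interleaving. Solve the Vandermonde system

$$\sum_{t=1}^m t^k(1-kb_t)=\mathbf 1[k=m],\qquad k=1,\dots,m,$$

for $b_1,\dots,b_m$. Set $\mu_{tji}=\kappa t\,(1-mb_t\mathbf 1[i=j])$, with $\kappa>0$ so small that all $|\mu_{tji}|<1$. For $|I|=k$, the average of $\prod_{i\in I}\mu_{tji}$ over $j\in\{1,\dots,m\}$ is $(\kappa t)^k(1-kb_t)$. Hence

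$$\frac1{m^2}\sum_{t,j}\prod_i(1+\mu_{tji}x_i)=1+\frac{\kappa^m}{m}\operatorname{sgn},$$

and we take $\varepsilon=\kappa^m/m$.

For the lower bound, fix $a,b,c$. For each set $U$ of $\lfloor(n-3)/2\rfloor$ other items, choose a ranking $xabcz$ with $\operatorname{set}(x)=U$. The alternating sum of $1+\varepsilon\operatorname{sgn}$ over the six orders of $a,b,c$ is nonzero, so some term contributes to it. A term without sign factors contributes zero if these three positions lie in one block. A contributing term therefore has a cut $V$ of size $|U|+1$ or $|U|+2$, with $V\setminus\{a,b,c\}=U$. Each term serves at most two sets $U$. □

### A.2 Proof of Lemma 12

Let $Y=(\rho_\omega(g)/\rho_\omega(h))^p$ when $\omega$ lies within $\Omega'$, and $Y=0$ otherwise. Then $0\le Y\le1$ and $\mathbb EY=\Psi(g)/\Psi(h)$.

Outside the event in (I), $Y\le(1-\delta)^p\le1/2$. Since $\mathbb EY>1-\delta$, this has probability at most $2\delta$. Under the hypothesis of (II), $\mathbb EY\le\frac23+\frac13\cdot\frac23\le1-\delta$.

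For (III), group together the frames that agree off $Z$. Each group has at most $(5n)^7$ members, whose sizes differ by at most seven. An unsaturated frame has probability at most $\lambda^{-7}(1+\delta)^{-p}$ times that of its group. The unsaturated frames thus have total probability at most $(5n/\lambda)^7(1+\delta)^{-p}\le\delta$. □

### A.3 Proof of Lemma 14

In this proof, "full" and $\approx$ refer to errors of $O(e)$.

In the $2\times3$ arrangement for the pair $\{a,b\}$, both block rows are full. By Lemma 13, swapping $a$ and $b$ in $t$ preserves the fullness of $X_t$. The same holds for $\{b,c\}$. These swaps generate all permutations of the three items, so all six matrices are full.

The $1\times6$ and $6\times1$ arrangements show that the joint column space and joint row space have dimension at most $k$. Choosing bases and padding with zeros, we may assume that each $X_t$ is $k\times k$. Changing each by a matrix of rank $O(e)$, we may assume that each is invertible. The arrangements now have rank at most $k+O(e)$. Multiplying all six on the left by $X_{abc}^{-1}$, we may also assume $X_{abc}=I$.

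Let $\theta$ swap two items, and let $t$ order these two items as $t_0=abc$ does. The $2\times3$ and $3\times2$ arrangements for this pair contain

$$\begin{pmatrix}I&X_t\\X_{\theta t_0}&X_{\theta t}\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}I&X_{\theta t_0}\\X_t&X_{\theta t}\end{pmatrix}.$$

Taking Schur complements gives $X_{\theta t}\approx X_{\theta t_0}X_t\approx X_tX_{\theta t_0}$. With $P=X_{bac}$, $Q=X_{acb}$ and $R=X_{cba}$, we obtain

$$X_{bca}\approx PQ\approx PR,\qquad X_{cab}\approx QP\approx QR,\qquad R\approx PX_{cab}.$$

Cancelling invertible factors gives $P\approx Q\approx R$, and then $P^2\approx I$. The even matrices are thus $\approx I$ and the odd ones are $\approx P$, which proves (I). Part (II) follows from Sylvester's inequality,

$$\operatorname{rank}(I-P)+\operatorname{rank}(I+P)\le k+\operatorname{rank}(I-P^2). \qquad\square$$

### A.4 Proof of Lemma 17

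Put $\ell=\lceil\log_2(40(n+1)^2N)\rceil$ and $Q=N(n+1)^\ell$. Call a set *far* if its symmetric difference with every marked set has more than $\ell$ elements. At most $Q$ sets are not far. In the first three steps, $x$ is a fixed word whose set $X$ is far.

*Step 1: Paths that avoid marked sets.* Let $v,v'$ be words with the same set and sign, disjoint from $X$. Suppose that none of the sets

$$X\cup\operatorname{set}(v_1\cdots v_i)\cup\operatorname{set}(v'_1\cdots v'_j),\qquad i,j\ge0, \tag{A.1}$$

is marked. We claim that $g_{xv}=g_{xv'}$.

Transform $v$ into $v'$ by adjacent swaps, moving $v'_1$ to the front, then $v'_2$ to second place, and so on. The number of swaps is even. For each intermediate word $w$, the union of $X$ with any prefix set of $w$ has the form (A.1).

The words obtained from $w$ by swapping positions $(i,i+1)$ and $(i+1,i+2)$ differ by a rotation of three consecutive letters after such a set. It follows that $g_{xw'}$ is the same for all words $w'$ one adjacent swap away from $w$. Following the path two steps at a time proves the claim.

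*Step 2: Most frequent values.* For $U\subseteq\Omega\setminus X$ and a sign $\epsilon$ that occurs in $S_U$, let $F_{U,\epsilon}$ be a most frequent value of the function $g_{xv}$ over the words $v\in S_U$ of that sign. For $a\notin X\cup U$, let $\epsilon'$ be the common sign of the words $va$. We claim that

$$(F_{U,\epsilon})_a=F_{U\cup\{a\},\epsilon'}\qquad\text{if }X\cup U\text{ is far}. \tag{A.2}$$

Draw $v\in S_U$ and $v'\in S_{U\cup\{a\}}$ independently and uniformly, and consider the sets (A.1) for $va$ and $v'$. A marked set $V$ can occur only if $X\subseteq V\subseteq X\cup U\cup\{a\}$. Since $X$ and $X\cup U$ are far, both $|U\cap V|$ and $|U\setminus V|$ are then at least $\ell$.

The law of each set in (A.1) is invariant under permutations of $U$. It therefore equals $V$ with probability at most $\binom{|U|}{|U\cap V|}^{-1}\le2^{-\ell}$. Conditioning on the signs $\epsilon,\epsilon'$ multiplies probabilities by at most four. After this conditioning, Step 1 gives $g_{xva}=g_{xv'}$ with probability at least

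$$1-4(n+1)^2N2^{-\ell}\ge0.9.$$

The same argument without $a$ shows that two independent values of $g_{xv}$ agree with probability at least $0.9$. Hence $g_{xv}=F_{U,\epsilon}$ with probability at least $0.9$. Consequently $g_{xv'}=(F_{U,\epsilon})_a$ with probability at least $0.8$, which proves (A.2).

*Step 3: Telescoping.* Let $E_{U,\epsilon}=(1+\epsilon\operatorname{sgn})/2$ on $S_U$, and define $G_k=\sum_{|U|=k,\,\epsilon}E_{U,\epsilon}\cdot F_{U,\epsilon}$. Then $G_0=g_x$, and

$$G_k-G_{k+1}=\sum_{|U|=k,\ \epsilon,\ a}E_{U,\epsilon}\cdot a\cdot\big((F_{U,\epsilon})_a-F_{U\cup\{a\},\epsilon'}\big).$$

Each difference in parentheses compares two words with the same set and sign, so each summand has $s\le2B$. By (A.2), at most $2nQ$ summands are nonzero over all $k$. The last function $G_{|\Omega\setminus X|}$ has $s\le4B$, by the hypothesis on full rankings. Therefore

$$s(g_x)\le8nQB. \tag{A.3}$$

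*Step 4: Arbitrary prefixes.* Put $q=\lfloor\log_2Q\rfloor+3$. If $|\Omega|\le q$, expanding over full rankings gives $s(g)\le n^qB$.

Otherwise, write $g=\sum_{|w|=q}w\cdot g_w$. The first $q-2$ letters of $w$ have more than $Q$ subsets, so one of these subsets, $X$, is far. Reorder $w$ into a word $w'$ of the same sign that begins with a ranking $x$ of $X$. This is possible because at least two letters remain after $x$.

Since $g_{w'}$ is a restriction of $g_x$, (A.3) gives $s(g_w)\le B+8nQB$. Thus $s(g)\le9n^{q+1}QB$. As $q=O(\log(nN)\log n)$, the lemma follows. □

### A.5 Proof of Proposition 18

For (I), use items $a_i,b_i,c_i$ for $1\le i\le m$. Let the first block of $\mathcal O_i$ consist of $a_i$ and all items with smaller index. These blocks are nested, so expanding the product gives $2^m$ multiples of partial rankings.

For the lower bound, take a frame with clusters $\{a_i,b_i\}$ and $\{a_i,b_i,c_i\}$, whose row nodes are the pairs. Keep the columns in which the $i$th triple occupies positions $3i-2,3i-1,3i$. The result is the $m$th Kronecker power of

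$$\begin{pmatrix}1+\kappa&1+\kappa&1\\1&1&1\end{pmatrix},$$

which has rank $2^m$.

For (II), use the chain hierarchy that inserts $a,c_1,d_1,\dots,c_m,d_m,b$ in this order, with the insertions of the $c_j$ as row nodes. Insert $c_j$ at position $j$ or $j+1$, and then $d_j$ at position $j$ or $j+2$. For each choice for $c_j$, exactly one choice for $d_j$ keeps the previous middle item in the middle. An item that leaves the middle never returns.

Now subtract the column with $b$ at position $m+1$ from the corresponding column with $b$ at position $m+2$. The difference indicates that $a$ is in the middle before $b$ is inserted. These differences form a permutation matrix of order $2^m$. □
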